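# Biproportional rounding of matrices: the limiting error and the stopping time of alternating scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** The Alternating Scaling (AS) algorithm is the integer counterpart of the Iterative Proportional Fitting (IPF) procedure. We analyze its $L_1$-error for stationary rounding rules with positive signposts, such as standard rounding.

First, let the divisors be the geometric midpoints of their intervals, and let the weights admit no cycle of ties. Then, whether or not the marginals are attainable, the error reaches Pukelsheim's limit for the IPF error after finitely many steps.

Second, let the divisors keep a fixed relative distance from the ends of their intervals, and let attainable marginals satisfy the flow inequalities with a fixed relative margin. Let the logarithmic weights be independent and bounded, with bounded densities. Then the stopping time differs by more than $t$ from the step at which the IPF error falls to one seat with probability $O(t^{-4})$, for fixed dimensions and uniformly in the house size. No choice of divisors improves the exponent four.

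For geometric midpoints, the same random weights and any attainable marginals, the expected stopping time is polynomial in the dimensions, the house size and the bounds on logarithmic weights and densities.

**Keywords** Alternating scaling algorithm · Biproportional apportionment · Iterative proportional fitting · Smoothed analysis

## 1 Introduction

This paper carries the $L_1$-analysis of the IPF procedure over to the AS algorithm. Both start from a $k\times\ell$ weight matrix $A=((a_{ij}))$, nonnegative and without zero rows or columns, and from row and column marginals $r_i$ and $s_j$, here positive integers. Both choose row divisors $\rho_i$ and column divisors $\sigma_j$ in turn.

The IPF procedure makes the scaled weights $a_{ij}/(\rho_i\sigma_j)$ add up to the marginals of the current side, and produces real matrices $A(t)$. The AS algorithm does the same for the *rounded* scaled weights, and produces seat matrices $X(t)$. A rounded scaling that matches both sides is a biproportional apportionment, as used for instance in the Canton of Zurich.

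Progress is measured by the $L_1$-error

$$f(X)=\sum_{i\le k}|x_{i+}-r_i|+\sum_{j\le\ell}|x_{+j}-s_j|.$$

Pukelsheim (2014), using a result of Gietl and Reffel (2013), proved that

$$\lim_{t\to\infty}f(A(t))=f_{\min}:=\max_{I\subseteq\{1,\dots,k\}}\big(r_I-s_{J_A(I)}+s_{J_A(I)'}-r_{I'}\big).\tag{1}$$

Here $J_A(I)$ is the set of columns with a positive weight in some row of $I$, a prime marks a complement, and a set or plus sign as a subscript indicates summation. His paper takes $f$ from the discrete problem, and notes that the AS algorithm can fail in rare cases. We ask whether (1) survives rounding, how long the algorithm takes, and how rare the slow cases are.

- **The limit formula survives.** With geometric midpoints as divisors, and weights that admit no cycle of ties, $f(X(t))=f_{\min}$ for all large $t$ (Theorem 1).
- **The AS algorithm keeps pace with the IPF procedure.** Let $T$ be the first step with $f(X(t))=0$, and $T_{\rm IPF}$ the first step with $f(A(t))\le1$. Assume interior divisors, random weights, and attainable marginals that satisfy the flow inequalities with a fixed relative margin. Then $\Pr(|T-T_{\rm IPF}|>t)\le Ct^{-4}$, where $C$ depends on the dimensions and on these assumptions but not on the number of seats (Theorem 4).
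- **The exponent four is exact.** A stall requires four independent ties (Theorem 2). In a $5\times5$ example the tail is at least of order $t^{-4}$, however the divisors are chosen (Theorem 5).
- **Geometric midpoints give polynomial constants.** For attainable marginals and random weights, the expectation of $T$ is polynomially bounded (Theorem 6).

### 1.1 The literature on alternating scaling

Balinski and Demange (1989) show that an apportionment exists exactly when $r_+=s_+$ and the flow inequalities $r_I\le s_{J_A(I)}$ hold, that is, when $f_{\min}=0$. We then call the marginals *attainable*. Their Tie-and-Transfer algorithm, analyzed by Zachariasen (2006), finds an apportionment whenever there is one. Maier et al. (2010) compare the available algorithms on election data.

Gaffke and Pukelsheim (2008) treat the AS algorithm by convex duality and give an instance on which it stalls. Oelbermann (2016) proves the conjecture of Balinski and Pukelsheim (2006) that the algorithm finds the apportionments when there are few ties. These results are qualitative. To our knowledge, neither a bound on $T$ nor a formula for the limiting AS error under unattainable marginals has been published.

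### 1.2 The literature on related iterations

The AS algorithm is a coordinate descent. Lemma 4 quantifies, for our problem, the relative interior rule of Werner et al. (2020). Voráček and Werner (2024) show that coordinate descent with midpoints can cycle on other problems.

Once an apportionment has been reached, midpoint steps amount to matrix balancing in the maximum norm. The barrier in Lemma 5 is modeled on the one-sided balancing of Schulman and Sinclair (2017). Reading a midpoint iteration as a fair random walk, as in Lemma 6, is familiar from Peres et al. (2009). Geometric convergence of the IPF procedure to a direct fit is classical, see Soules (1991) for the doubly stochastic case.

The random model and the method of Lemma 2 come from the isolation lemmas of Beier and Vöcking (2006) and Röglin and Teng (2009). In this model, belief propagation for matchings and flows has a tail of order $1/t$, and its expected running time can be infinite (Brunsch et al. 2013).

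### 1.3 Section overview

Section 2 encodes seat matrices as orientations of a graph. Section 3 proves the limit formula. Section 4 studies the positions at which the algorithm can stall. Section 5 bounds the stopping time, compares it with $T_{\rm IPF}$, and gives the lower bound. Section 6 obtains polynomial constants for geometric midpoints.

## 2 Seat orientations

Let $k,\ell\ge2$ and $n=k+\ell$, and let $H=\max\{r_+,s_+\}$ be the house size. Let $W$ satisfy $|\log a_{ij}|\le W$ for all positive weights. Norms are maximum norms. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

Fix $\omega\in(0,1]$. The *signposts* are $d(0)=0$ and $d(z)=z-1+\omega$ for $z\ge1$. An integer $z$ is a *rounding* of $x$ when $d(z)\le x\le d(z+1)$. Standard rounding has $\omega=1/2$. Put

$$\gamma=\frac1{2H},\qquad \Lambda=\log(1+1/\omega),\qquad R=2W+\log(1+H/\omega).$$

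Then $\gamma\le\log\big(d(z+1)/d(z)\big)\le\Lambda$ for $1\le z\le H$.

Take the rows and columns as vertices of a multigraph. Each cell with $a_{ij}>0$ contributes edges $e=(i,j,z)$, $1\le z\le H+1$, with values $c_e=\log(a_{ij}/d(z))$. Divisors are represented by the *potential* $p$ with $p_i=\log\rho_i$ and $p_j=-\log\sigma_j$.

The *threshold* of $e$ is $p_j+c_e$ at the vertex $i$, and $p_i-c_e$ at the vertex $j$. At either end, its distance from the potential is the *gap* $|p_j-p_i+c_e|$. An edge with gap zero is a *tie*. A cell contains at most one tie.

In an orientation of the multigraph, an arc $j\to i$ awards a seat and an arc $i\to j$ withholds it. The *slack* of an arc $v\to w$ is $p_v$ minus its threshold at $v$. An orientation is *consistent* with $p$ when no slack is negative. As long as no cell has more than $H$ seats, consistent orientations are the same as roundings of the scaled matrix.

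A vertex $v$ meets its marginal when its out-degree equals $\beta_v$, where

$$\beta_i=\deg i-r_i,\qquad\beta_j=s_j.$$

Note that $1\le\beta_v<\deg v$. An orientation with all these out-degrees is called *matching*.

Let $L_v$ and $U_v$ be the thresholds at $v$ of ranks $\beta_v$ and $\beta_v+1$, counted from below. Some consistent orientation meets the marginal of $v$ if and only if $p_v\in[L_v,U_v]$. Put

$$M_v=\tfrac12(L_v+U_v),\qquad m_v=\tfrac12(U_v-L_v).$$

The functions $L_v,U_v,M_v$ depend only on the potentials of the neighbors of $v$. They are nondecreasing and commute with adding a constant, so they are 1-Lipschitz. The cell that supplies the last seat has its next threshold within $\Lambda$, whence $U_v-L_v\le\Lambda$.

**Definition 1** The *AS algorithm* starts from row potentials zero. Columns are *active* in steps $t=0,2,\dots$ and rows in steps $t=1,3,\dots$. Each active vertex $v$ moves to a point of $[L_v,U_v]$. This gives a potential $p(t)$, and $X(t)$ is any rounding that matches the active side. The divisors are *$\theta$-interior*, $0<\theta\le1/2$, when the chosen point always has distance at least $\theta(U_v-L_v)$ from both ends.

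Nothing else is assumed about how interior divisors are selected. The case $\theta=1/2$, that is $p_v=M_v$, is that of *geometric midpoints*. Under standard rounding, arithmetic midpoints of the divisor intervals are $1/3$-interior.

We write $\Delta_v(t)=p_v(t)-p_v(t-1)$ and $m_v(t)=m_v(p(t))$. At $p(0)$ all gaps are at most $R$.

**Lemma 1 (Comparison)** *Let $p$ and $\tilde p$ be potentials, and let $v$ be a vertex. Tildes mark quantities evaluated at $\tilde p$.*

(a) *Some edge $vw$ has thresholds $\xi\ge L_v$ and $\tilde\xi\le\tilde L_v$ at $v$. Hence $p_w-\tilde p_w=L_v-\tilde L_v+\varepsilon$ with $\varepsilon\ge\xi-L_v\ge0$. The same holds with $U$ in place of $L$.*

(b) *Suppose that $M_v-\tilde M_v=\eta$, and that $p_w-\tilde p_w\le\eta$ for all neighbors $w$. Then $m_v=\tilde m_v$, and some edge $vw$ has thresholds $U_v$ and $\tilde U_v$ and satisfies $p_w-\tilde p_w=\eta$. If $m_v=0$, there are two such edges.*

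*Proof* At least $\deg v-\beta_v+1$ edges have $\xi\ge L_v$, and at least $\beta_v$ have $\tilde\xi\le\tilde L_v$. The two sets intersect. The count for $U$ is analogous, and (a) follows.

In (b), neither $L_v-\tilde L_v$ nor $U_v-\tilde U_v$ exceeds $\eta$. So both equal $\eta$, and (a) holds with $\varepsilon=0$. If $m_v=0$, the second set above has at least $\beta_v+1$ elements, so the intersection has at least two. □

## 3 The limiting $L_1$-error

We call $A$ *generic* when there is no potential whose ties contain a cycle. A cycle of ties forces a cyclic ratio of the weights to equal a cyclic ratio of signposts. Hence all matrices with given zeros are generic, apart from those on finitely many hypersurfaces.

We use two published facts about maps $\Psi:\mathbb R^n\to\mathbb R^n$ that are nonexpansive in the maximum norm.

- If $\Psi$ is piecewise affine with finitely many pieces, there are vectors $u,\chi$ with $\Psi(u+x\chi)=u+(x+1)\chi$ for all $x\ge0$ (Kohlberg 1980).
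- Every bounded orbit of $\Psi$ converges to a periodic orbit (see Lemmens and Nussbaum 2012, Chap. 4).

**Theorem 1 (Limit formula)** *Let $A$ be generic, and let $r$ and $s$ be arbitrary positive integer marginals. With geometric midpoints, $f(X(t))=f_{\min}$ for all sufficiently large $t$.*

*Proof* The first step reduces to periodic motion. Kohlberg's theorem, applied to a pair of AS steps, gives $p(t)=t\chi/2+O(1)$. Group the vertices into classes on which $\chi$ is constant.

Edges between classes have gaps tending to infinity and eventually a fixed direction. The ends $L_v,U_v$ stay within $\Lambda$ of an active vertex, so they eventually come from edges inside its class. Each class then runs a midpoint iteration of its own, with reduced numbers $\beta_v$. Its double step commutes with adding constants, so the second fact applies after the drift is subtracted.

Thus on each class $p(t)-q(t)\to0$, where $q(t)$, $t\in\mathbb Z$, is a midpoint iteration and $q(t)-t\chi/2$ is periodic. Until further notice we consider a class with $\chi\ge0$, and $\Delta$ and $m$ refer to $q$.

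The second step exploits genericity. Consider sets $Z$ of pairs $(v,t)$ with $v$ active at $t$. Call $Z$ *branching* when from each $(v,t)\in Z$ two distinct ties of $q(t)$ lead to vertices $w$ with $(w,t-1)\in Z$. The ties form a forest, so a nonempty time layer $Z_t$ satisfies

$$2|Z_t|\le|Z_t|+|Z_{t-1}|-1.$$

The layers would grow without bound as $t$ decreases. Hence every branching set is empty.

The third step shows that no vertex moves down. Let $\eta$ be the largest fall $q_v(t-h)-q_v(t)$, over all active pairs $(v,t)$ and even lags $h>0$. It exists by periodicity and $\chi\ge0$. Suppose that $\eta>0$. Fix the least lag $h$ that attains it, and let $Z$ be the set of pairs attaining it with this lag. Minimality of $h$ and maximality of $\eta$ give

$$\Delta_v(t)<0\le\Delta_v(t-h)\qquad\text{for }(v,t)\in Z.$$

Apply Lemma 1(b) to $q(t-h)$ and $q(t)$. It gives $m_v(t)=m_v(t-h)=:m$, and an edge $e=vw$ that supplies the upper end $U_v$ at both times, with $(w,t-1)\in Z$. We claim that for every such edge

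$$m_w(t-1)=0\qquad\text{or}\qquad m_w(t-1)<m.\tag{2}$$

Measure the thresholds at $w$ relative to the potential of $w$. None is smaller at time $t-1$ than at time $t-h-1$, since $w$ has fallen by $\eta$ and its neighbors by at most $\eta$. Suppose that $m_w(t-1)$, which equals $m_w(t-h-1)$, is positive. Then at both times exactly $\beta_w$ relative thresholds are negative and none is zero. So each has the same sign at both times.

The relative threshold of $e$ is $-m-\Delta_v(t-h)\le0$ at the earlier time, and $-m-\Delta_v(t)$ at the later time. The latter is therefore negative, and $m_w(t-1)\le m+\Delta_v(t)<m$. This proves (2).

By periodicity $m$ takes finitely many values on $Z$. So (2) yields pairs in $Z$ with $m=0$. By (2) and the last assertion of Lemma 1(b), these pairs form a branching set. This contradiction shows that $\Delta\ge0$ throughout.

The fourth step determines the signs of the errors. Suppose that an active pair has $\Delta_v(t)=m_v(t)=0$. Lemma 1(b), applied to $q(t-2)$ and $q(t)$ with $\eta=0$, gives two ties $vw$ with $\Delta_w(t-1)=0$. As $v$ did not move, they are also ties of $q(t-1)$, so $m_w(t-1)=0$. Such pairs thus form a branching set, and there are none.

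Consequently $\Delta_v(t)+m_v(t)>0$ for all active pairs. This means that $v$ lies strictly below $U_v$ before it moves. By periodicity the same holds for $p(t)$ when $t$ is large. Vertices with $\chi_v\ge0$ therefore eventually have out-degree at most $\beta_v$. Interchanging up and down, vertices with $\chi_v\le0$ eventually have out-degree at least $\beta_v$.

Finally, let $I$ and $J$ be the rows and columns with $\chi\le0$. Scaled weights are bounded, so $A$ vanishes on $I\times J'$. On $I'\times J$ the scaled weights tend to zero and eventually receive no seats. In even steps every column of $J$ has a seat, so $J=J_A(I)$. By the fourth step, rows in $I$ and columns in $J'$ have no surplus, and the other rows and columns have no deficit. Hence for large $t$

$$f(X(t))=r_I-s_J+s_{J'}-r_{I'}\le f_{\min}.$$

Conversely, take any $I$ and $J=J_A(I)$, and replace the absolute values in $f$ by the signs just used. This gives $f(X(t))\ge r_I-s_J+s_{J'}-r_{I'}+2x_{I'\times J}(t)$. Thus $f(X(t))\ge f_{\min}$. □

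## 4 Deadlocks

From now on the marginals are attainable. Let $\operatorname{val}O$ be the sum of $c_e$ over the seats of an orientation $O$. For every $O$ and $p$, the dual objective of Gaffke and Pukelsheim (2008) can be written as

$$\begin{aligned}F(p)&=\sum_e(p_j-p_i+c_e)^++\sum_ir_ip_i-\sum_js_jp_j\\&=\operatorname{val}O+\sum_{\text{arcs of }O}(\text{slack})^-+\sum_v(\operatorname{outdeg}_Ov-\beta_v)p_v,\end{aligned}$$

where $x^\pm=\max\{\pm x,0\}$. So a consistent orientation has the largest value among all orientations with its out-degrees.

Fix the orientation $O^*$ of an apportionment, and put $\Phi=F-\operatorname{val}O^*$. For every matching orientation $O$,

$$0\le\Phi(p)\le\sum_{\text{arcs of }O}(\text{slack})^-,\tag{3}$$

with equality on the right for $O=O^*$. Hence the potentials that yield some apportionment are exactly those consistent with $O^*$. They form a closed set $P$, stable under componentwise minima and maxima and under adding constants.

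As a function of $p_v$, the function $\Phi$ is convex with integer slopes, and its minimizers form $[L_v,U_v]$. Active vertices are not adjacent to each other. So for every vertex $v$ active at $t\ge1$,

$$\Phi(p(t-1))-\Phi(p(t))\ge\operatorname{dist}\big(p_v(t-1),[L_v,U_v]\big).\tag{4}$$

Since $X(0)$ and $O^*$ differ in at most $2H$ edges, (3) gives $\Phi(p(0))\le2HR$.

**Definition 2** A potential is *locked* when every vertex satisfies $L_v<p_v<U_v$ or $L_v=p_v=U_v$. A locked potential outside $P$ is a *deadlock*.

A *tie pair* consists of two orientations with equal out-degrees. Each must arise from $O^*$ by reversing at most one directed path or cycle of ties of a common potential $q\in P$. Both orientations are consistent with $q$, and hence have maximal value for their out-degrees. The *difference* of the pair is the difference of the two seat matrices, and has entries $0,\pm1$. A matrix with two apportionments has a tie pair with nonzero difference, because their orientations differ by directed cycles of ties.

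**Theorem 2 (Four ties)** *If the marginals are attainable and $A$ has a deadlock, then $A$ has four tie pairs with linearly independent differences. It also has at least four apportionments.*

*Proof* Let $p$ be a deadlock, and let $q$ be the least element of $P$ with $q\ge p$. Let $S$ be the set on which $q-p$ attains its maximum, which is positive. An *inner arc* is an arc of $O^*$ within $S$ that is a tie at $p$, or equivalently at $q$.

Let $v\in S$. An arc of $O^*$ entering $v$ is either inner or has its threshold at $v$ strictly above $p_v$. There are $\deg v-\beta_v$ entering arcs. Since $p$ is locked, at most $\deg v-\beta_v$ thresholds lie strictly above $p_v$, and fewer if $v$ has a tie. So every vertex of $S$ with a tie at $p$ is entered by an inner arc.

By minimality, $q$ cannot be lowered on $S$. So some arc of $O^*$ leads from a vertex $v_0\in S$ out of $S$ and has slack zero at $q$. At $p$ its threshold lies strictly above $p_{v_0}$, although it does not enter $v_0$. The count above now gives an inner arc entering $v_0$. Thus $v_0$ has a tie at $p$, and the count gives a second one.

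Walk backwards along inner arcs, starting with the first arc into $v_0$, until a vertex repeats. The resulting subgraph contains a directed cycle, and from each of its vertices a directed path to $v_0$. Reversing the cycle gives a first tie pair.

Now walk backwards from the second arc, until the walk meets this subgraph or itself. If it closes a cycle, reversing that cycle gives a second pair. Otherwise we have two directed paths from a common vertex to $v_0$, and reversing one or the other gives a second pair. In both cases the second difference involves a cell that the first does not. So the two differences are independent, and they are supported within $S$.

The symmetric argument uses the greatest element $\tilde q$ of $P$ below $p$. It gives two independent differences supported within the set $\tilde S$ on which $p-\tilde q$ attains its maximum $\alpha$. Since $\tilde q+\alpha$ lies in $P$ and above $p$, we have $q\le\tilde q+\alpha$. Hence $q=p$ on $\tilde S$, and $S\cap\tilde S=\emptyset$. The four differences are therefore independent. Reversing a cycle in $S$, one in $\tilde S$, both or neither gives four apportionments. □

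The last assertion is in line with Oelbermann's theorem. It accounts for only two of the four ties. The other two may belong to problems with neighboring marginals.

For matrices with the same zeros, use the distance $\max|\log a_{ij}-\log\tilde a_{ij}|$ over the positive cells. Let $\delta$ be the distance from $A$ to the matrices with a deadlock. Let $\tau$ be its distance to the matrices with more than one apportionment. We truncate both at $\gamma$, so that $\tau\le\delta\le\gamma$.

**Definition 3** The weights are *random* when the zeros of $A$ are fixed, and the logarithms of the positive weights are independent, lie in $[-W,W]$, and have densities bounded by some $\phi\ge1$.

**Lemma 2 (Rarity)** *For random weights and all $\varepsilon>0$,*

$$\Pr(\tau<\varepsilon)\le Cn^5\phi H\varepsilon,\qquad\Pr(\delta<\varepsilon)\le(Cn^5\phi H\varepsilon)^4.$$

*Proof* We may assume $\varepsilon\le\gamma$. Fix a vector of out-degrees and a set $Z$ of at most four cells. For logarithmic weights $y$, let $V_y(u)$ be the largest value of an orientation with these out-degrees and with seat numbers $u$ on $Z$, provided one exists. Then $V_y(u)-u\cdot y_Z$ does not depend on the components $y_Z$.

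We claim that $V_y(u)-V_y(\tilde u)$ is $4n$-Lipschitz in $y$ when $\|u-\tilde u\|\le1$. Maximizers award the first edges of each cell, so two maximizers differ in at most four edges in $Z$. Their difference splits into directed cycles. A cycle avoiding $Z$ can be reversed in either orientation without violating the constraints, so by optimality it changes neither value. After removing such cycles, the maximizers differ in at most $4n$ edges. This bounds the slope of the piecewise linear function along any segment, and proves the claim.

Put $\nu=1$ for the first event and $\nu=4$ for the second. On the event, some matrix within distance $\varepsilon$ has $\nu$ tie pairs with independent differences. Choose a set $Z$ of $\nu$ cells on which they remain independent. Let $u,\tilde u$ be the seat numbers of one pair on $Z$. For the nearby matrix $V(u)=V(\tilde u)$, and so for $A$

$$|V_y(u)-V_y(\tilde u)|\le4n\varepsilon.$$

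Fix $Z$, the out-degrees and seat numbers on $Z$ of all pairs, and the weights outside $Z$. Then $y_Z$ is confined to the intersection of $\nu$ slabs with independent integer normals. This intersection has volume at most $(8n\varepsilon)^\nu$, and probability at most $(8n\phi\varepsilon)^\nu$.

There are at most $(k\ell)^\nu$ sets $Z$, and at most $(H+1)^\nu$ possibilities for the seats of $O^*$ on $Z$. Given these, each pair has at most $n^2$ out-degree vectors and at most $9^4$ choices of $u,\tilde u$. A union bound completes the proof. □

A set $E$ of edges is called an *$\varepsilon$-lock at $p$* when the following hold.

- Edges in $E$ have gap at most $\varepsilon$, and all other edges have positive gap.
- At a vertex $v$ incident with $E$, fewer than $\beta_v$ of the other edges have thresholds below $p_v$, and fewer than $\deg v-\beta_v$ have thresholds above.
- At every other vertex, exactly $\beta_v$ thresholds lie below $p_v$.

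**Lemma 3 (Locks)** *Let $E$ be an $\varepsilon$-lock at $p$ with $\varepsilon<\delta/2$. Then some matching orientation has all slacks at least $-\varepsilon$, and $\Phi(p)\le k\ell\varepsilon$. If also $\varepsilon<\tau$, then the rounding at $p$ is unique and matches all marginals.*

*Proof* Since $2\varepsilon<\gamma$, each cell contains at most one edge of $E$. Change the logarithmic weights of these cells by at most $\varepsilon$ so that the edges of $E$ become ties. No other edge changes sides, and $p$ is locked for the new matrix. As $\varepsilon<\delta$, it is not a deadlock, so it is consistent with a matching orientation. For $A$, this orientation has negative slacks only in $E$, and (3) gives the first assertions.

Every vertex incident with $E$ has an outgoing arc in $E$. So a nonempty $E$ contains a directed cycle, whose reversal gives a second apportionment of the new matrix. If $\varepsilon<\tau$, then $E$ must be empty. □

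## 5 The stopping time

**Lemma 4 (Descent)** *Let the divisors be $\theta$-interior. Put $\lambda=\theta/2$ and $N=2k\ell+2$, and let $0<\varepsilon<\gamma/2$. If $\Phi$ decreases by at most $\lambda^{2N}\varepsilon/2$ between steps $t$ and $t+N$, then one of $p(t),\dots,p(t+N)$ has an $\varepsilon$-lock.*

*Proof* Put $\varepsilon_\nu=\lambda^{2\nu}\varepsilon$. Consider one of these $N$ steps, an active vertex $v$, and an edge at $v$ with gap $x\ge\varepsilon_N$ before the step. By (4), $v$ is within $x/2$ of its interval. Say the threshold is $\xi\le L_v$, the other case being symmetric. Then $v$ lies above $\xi$, and $U_v-\xi\ge x/2$. After the step, $v$ exceeds $\xi$ by at least $\theta(U_v-\xi)\ge\lambda x$. So the edge keeps its side and a gap of at least $\lambda x$.

Let $E_\nu$ be the set of edges with gap below $\varepsilon_\nu$ at step $t+\nu$. These sets decrease, and $|E_0|\le k\ell$. Hence $E_\nu=E_{\nu+1}=E_{\nu+2}=:E$ for some $\nu\le N-2$.

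Let $v$ be active at step $t+\mu$, where $\mu\in\{\nu+1,\nu+2\}$. If $v$ is incident with $E$, then $\theta(U_v-L_v)<\varepsilon_\mu$, so $U_v-L_v<\lambda\varepsilon_{\mu-1}$. Edges outside $E$ have gaps at least $\lambda\varepsilon_{\mu-1}$. Their thresholds thus lie outside $[L_v,U_v]$, which gives the counts required of a lock. If $v$ is not incident with $E$, it has no tie and lies strictly inside its interval.

Edges outside $E$ keep their sides in the second of the two steps. So $E$ is an $\varepsilon$-lock at $p(t+\nu+2)$. □

**Theorem 3 (Stopping time)** *Let the marginals be attainable and the divisors $\theta$-interior. There is a constant $K\ge1$, depending only on $k,\ell,\theta$, such that whenever $\tau>0$*

$$T\le K\Big(\frac{HR}\delta+\log\frac\delta\tau\Big).\tag{5}$$

*For random weights and $t>0$,*

$$\Pr(T>t)\le\big(CKn^5\phi H^2R/t\big)^4.\tag{6}$$

*Proof* While $\Phi>0$, apply Lemma 4 with $\varepsilon=\min\{\delta/3,\Phi/(2k\ell)\}$. Either $\Phi$ falls by more than $\lambda^{2N}\varepsilon/2$ in $N$ steps, or there is a lock and Lemma 3 shows that $\Phi$ has been halved. In both cases it falls by at least $\lambda^{2N}\min\{\delta,\Phi\}/(6k\ell)$. Thus $\Phi$ decreases at least linearly down to $\delta$, and geometrically thereafter.

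Once $\Phi\le\lambda^{2N}\tau/6$, Lemmas 4 and 3 with $\varepsilon=\tau/3$ give error zero within $N$ steps. Starting from any step $t_0$, we obtain

$$T\le t_0+K_0\Big(\frac{\Phi(p(t_0))}\delta+\log\frac\delta\tau+1\Big),\tag{7}$$

with $K_0$ depending only on $k,\ell,\theta$. The choice $t_0=0$ gives (5).

If $T>t$, then $\delta<2KHR/t$ or $\tau<\gamma e^{-t/(2K)}$. Lemma 2 and the inequality $e^{-x}\le24/x^4$ give (6). □

The next theorem removes the house size from the bound. Its hypothesis is a uniform version of the condition under which the continuous fit is *direct*, that is, given by finite positive divisors (Pukelsheim 2014, Theorems 2 and 3).

**Theorem 4 (Comparison with the IPF procedure)** *Let $r_+=s_+=H$ and $\kappa>0$. Suppose that all marginals are at least $\kappa H$, and that*

$$s_{J_A(I)}-r_I\ge\kappa H\qquad\text{for every nonempty proper row subset }I.$$

*Let the divisors be $\theta$-interior. There is a constant $C_1$, depending only on $k,\ell,\theta,\omega,\kappa,W$, such that $T_{\rm IPF}\le C_1\log H$ and, whenever $\tau>0$,*

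$$-C_1\le T-T_{\rm IPF}\le C_1\Big(\frac1{H\delta}+\log\frac1{H\tau}\Big).\tag{8}$$

*For random weights, $\Pr(|T-T_{\rm IPF}|>t)\le C_2t^{-4}$, where $C_2$ depends only on the same parameters and on $\phi$.*

*Proof* In this proof, positive constants $c,C$ may depend on the listed parameters. Write $\operatorname{osc}u=\max u-\min u$. Let $\pi(t)$ be the potentials of the IPF procedure, which also starts with a column step. The hypotheses imply that $A$ is connected and has a direct fit $B$, with potential $\pi^*$ say.

The first step bounds the fit. Put $u_i=\pi^*_i$ and $u_j=\pi^*_j-\log H$, so that $b_{ij}/H=a_{ij}e^{u_j-u_i}\le1$. Suppose that the ordered values of $u$ have a jump exceeding $W+\log(k\ell/\kappa)$, and let $I$ and $J$ be the rows and columns below it. Then $A$ vanishes on $I\times J'$, and $b_{I'\times J}<\kappa H$. So $J_A(I)\subseteq J$ and $s_J<r_I+\kappa H$.

The hypotheses exclude this unless $I$ contains all rows. In that case $J$ contains all columns, and there is no jump. Hence $\operatorname{osc}u\le C$. It follows that $b_{ij}\ge cH$ in all positive cells, and that $\operatorname{osc}(\pi(0)-\pi^*)\le C$.

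The second step is a contraction estimate. An IPF step has a stochastic Jacobian, and so is nonexpansive for $\operatorname{osc}$. It therefore preserves the convex set

$$\mathcal B=\{p:\operatorname{osc}(p-\pi^*)\le\operatorname{osc}(\pi(0)-\pi^*)+1\}.$$

On $\mathcal B$ all positive scaled weights lie between $cH$ and $CH$. So the Jacobian entry linking an active vertex to a neighbor is at least $c$. By connectedness, the Jacobian of $2n$ consecutive steps has a column with all entries at least $c$. These $2n$ steps thus contract $\operatorname{osc}$ on $\mathcal B$ by a factor $1-c$. Moreover,

$$cH\operatorname{osc}(\pi(t)-\pi^*)\le f(A(t))\le CH\operatorname{osc}(\pi(t)-\pi^*).\tag{9}$$

The upper bound follows by comparing $A(t)$ with $B$ cell by cell. For the lower bound, contraction gives $c\operatorname{osc}(\pi(t)-\pi^*)\le\operatorname{osc}(\pi(t+2n)-\pi(t))$. Each intervening step has length at most $Cf(A(t))/H$, because the IPF error does not increase (Pukelsheim 2014, Lemma 2). Contraction and (9) yield $T_{\rm IPF}\le C\log H$.

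For bounded $H$, (8) now follows from (5). We may therefore assume that $H$ is large.

The third step compares the two iterations. Rounding changes a line sum by at most $n$. So an AS step differs by at most $C/H$ from an IPF step applied to the same potential. Put $z(t)=\operatorname{osc}(p(t)-\pi(t))$. Then $z(t)\le C/H$ for $t<2n$. If $z(t)\le1$, then $p(t)\in\mathcal B$ and $z(t+2n)\le(1-c)z(t)+C/H$. By induction $z(t)\le C/H$ for all $t$. Thus at every step the scaled weights of the two iterations differ by at most $C$ in each cell.

At step $T$ this gives $f(A(T))\le C$. By (9) and contraction, $T_{\rm IPF}\le T+C$.

At step $t_0=T_{\rm IPF}$, (9) shows that the scaled weights of the AS algorithm are within $C$ of $B$. By integrality of network flows, the entries of $B$ can be rounded up or down to an integer matrix with the same marginals. At $p(t_0)$ its orientation has at most $C$ negative slacks. Each has size at most $C/H$, since positive entries of $B$ are at least $cH$. So (3) gives $\Phi(p(t_0))\le C/H$, and (7) gives the upper bound in (8).

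The tail bound follows from (8) and Lemma 2, since the bounds for $H\delta$ and $H\tau$ in that lemma do not involve $H$. □

The following construction perturbs a stalling instance of the kind given by Gaffke and Pukelsheim (2008, p. 157).

**Theorem 5 (Sharpness)** *Let $k=\ell=5$, and let all marginals equal one. The following positive weights have the stated properties for every choice of divisors, interior or not.*

(a) *There are random weights with $\Pr(T>t)\ge ct^{-4}$ for some $c>0$ and all $t\ge1$.*

(b) *For every large integer $N$ there are integer weights at most $N+1$, with a unique apportionment, for which $T\ge7N$.*

*Proof* Consider the blocks $\{1,2,3\}\times\{1,2\}$ and $\{4,5\}\times\{3,4,5\}$. Suppose that $\log a_{ij}\le-20$ outside the blocks, and that inside them

$$|\log a_{ij}-u_i+u_j|\le\varepsilon\le1$$

for a vector $u$ on rows and columns with $\|u\|\le1$. Put $h_i=p_i-u_i$ and $h_j=p_j-u_j-\log\omega$.

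In these coordinates, the first threshold of a block cell is within $\varepsilon$ of the $h$-value at its other end. A row moves between its two largest thresholds, and a column between its two smallest. Every line has at least two block cells, so induction gives $\|h(t)\|\le1+(t+1)\varepsilon$.

A seat outside the blocks requires $h_j-h_i\ge18$. Without such a seat, the first three rows and the first two columns cannot all be matched. Hence $(T+1)\varepsilon\ge8$, and $T\ge7/\varepsilon$.

For (a), let the logarithmic weights be uniform on $[-1/2,1/2]$ in the blocks and on $[-21,-20]$ elsewhere. In each block, require the four cells of a spanning tree to have values in $[-1/8,1/8]$. These cells determine a suitable $u$. For $\varepsilon\le1/8$, each of the four remaining block cells then meets its condition with probability $2\varepsilon$. Thus $\Pr(T\ge7/\varepsilon)\ge4^{-8}(2\varepsilon)^4$.

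For (b), take the diagonal $(N+1,N+1,2,N+1,N+1)$, the weight $N$ in the other block cells, and the weight $1$ elsewhere. The identity is the only permutation with maximal product of weights, so the apportionment is unique. Dividing $A$ by $N$ only shifts the column potentials, and the argument above applies with $\varepsilon=1/N$. □

The weights in (a) satisfy the hypotheses of Theorem 4, and $T_{\rm IPF}$ is bounded for them. So the exponent four cannot be raised in Theorem 3 or in Theorem 4. By (b), the worst case is exponential in the input length. With $\varepsilon=0$ the algorithm never stops, so Theorem 1 needs a restriction on ties.

## 6 Geometric midpoints

The constant $K$ obtained above is exponential in $k\ell$. For geometric midpoints, assumed throughout this section, it can be made polynomial. The *imbalance* of a potential is $\max_v|M_v-p_v|$. Put $\eta(t)=\|p(t)-p(t-1)\|$. Then $\eta(t)$ is nonincreasing, and the imbalance of $p(t)$ is $\eta(t+1)$.

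**Lemma 5 (Confinement)** *Suppose that $p$ has imbalance at most $\varepsilon$, and that some matching orientation $O$ has all slacks at least $-\varepsilon$. Then all midpoint iterates of $p$ stay within $4n^3\varepsilon$ of $p$.*

*Proof* We construct $q$ with $p\le q\le p+4n^3\varepsilon$ and $M(q)\le q$. By monotonicity, the iterates then stay below $q$. The lower bound is symmetric.

Let $\tilde p$ be the least element of $P$ above $p$. If $\max(\tilde p-p)>n\varepsilon$, then the values of $\tilde p-p$, with zero adjoined, have a jump exceeding $\varepsilon$. Let $S$ be the set of vertices above it. Every arc of $O$ leaving $S$ has positive slack at $\tilde p$, and so belongs to $O^*$. The two orientations have equally many arcs leaving $S$, since their out-degrees agree. Hence $\tilde p$ could be lowered on $S$, a contradiction. So $\tilde p\le p+n\varepsilon$, and $\tilde p$ has imbalance at most $\alpha=(n+1)\varepsilon$.

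Fix $D>2n^2\alpha$. Consider the potentials $q\in P$ with $\tilde p\le q\le\tilde p+D$ such that each vertex satisfies $q_v\ge M_v(q)$ or $q_v=\tilde p_v+D$. They form a compact set containing $\tilde p+D$. Let $q$ minimize $\sum_vq_v$ on this set, and put $h=q-\tilde p$. It suffices to show that $h\le2n^2\alpha$, because the second alternative then never occurs.

On $P$, let $\operatorname{out}_v$ and $\operatorname{in}_v$ be the least slacks of the arcs of $O^*$ that leave and enter $v$. Then $M_v(q)-q_v=(\operatorname{in}_v-\operatorname{out}_v)/2$. If $h_v>0$, then $\operatorname{out}_v(q)\le\operatorname{in}_v(q)$, since otherwise $q_v$ could be lowered.

Suppose that $\max h>2n^2\alpha$. Then the values of $h$, with zero adjoined, have a jump exceeding $2n\alpha$. Let $S$ now be the set above this jump. Let $\tilde\mu$ and $\mu$ be the minima of $\operatorname{out}_v$ over $S$ at $\tilde p$ and at $q$. Every arc incident with $S$ has slack at least $\mu$ at $q$.

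Start at a vertex attaining $\tilde\mu$, and walk backwards along entering arcs of least slack at $\tilde p$. The slack grows by at most $2\alpha$ per arc. Within $n$ arcs the walk leaves $S$ or closes a cycle. An arc entering $S$ has smaller slack at $q$ than at $\tilde p$, and a cycle has the same total slack. In either case $\mu\le\tilde\mu+2n\alpha$. Therefore every arc leaving $S$ has slack greater than $\mu$ at $q$.

An arc of slack $\mu$ that starts in $S$ thus ends in $S$, at a vertex with $\operatorname{in}=\operatorname{out}=\mu$. So these arcs have a strongly connected component that contains a cycle and that none of them leaves. Lowering $q$ slightly on this component preserves $\operatorname{in}=\operatorname{out}=\mu$ there, and preserves all other constraints. This contradicts minimality. □

**Lemma 6 (Slowing down)** *Suppose that $\|p(t)-p(t_0)\|\le D$ for all $t\ge t_0$, and put $G=nD+\Phi(p(t_0))$. Then $\eta(t_0+t)\le Cn^4G/t$ for all $t\ge1$.*

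*Proof* Put $N=4n^2$ and $\varrho=1/(16N)$. Let $t_0<t_1<t_2$ and $\eta=\eta(t_1)>0$, and note that $\eta\le D$. We claim that

$$\eta(t_2)\ge(1-\varrho)\eta\quad\Longrightarrow\quad t_2-t_1\le12NG/\eta.\tag{10}$$

Given (10), a geometric sum shows that the step length falls to any level $x>0$ within $13NG/(\varrho x)$ steps after $t_0+1$. This proves the lemma.

Let $v$ be active at $t\in(t_1,t_2]$, and write $\Delta=\Delta_v(t)$ and $m=m_v(t)$. Apply Lemma 1(a) to $p(t-1)$ and $p(t-2)$. It gives neighbors $w_-$ and $w_+$, for $L$ and $U$, and numbers $\varepsilon_\pm\ge0$ with

$$\tfrac12\big(\Delta_{w_-}(t-1)+\Delta_{w_+}(t-1)\big)=\Delta+\tfrac12(\varepsilon_-+\varepsilon_+).\tag{11}$$

At $p(t-1)$ the two edges have gaps at most $|m\pm\Delta|+\varepsilon_\pm$, and $w_\pm$ are at their midpoints. Let $g_t$ be the decrease of $\Phi$ in step $t$. By (4) we have $g_t\ge(|\Delta|-m)^+$, so

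$$m_{w_\pm}(t-1)\le m\pm\Delta+\varepsilon_\pm+2g_t.\tag{12}$$

Let $\psi(x)$ be the length of the part of $\bigcup_v[m_v(t_0)-2D,\,m_v(t_0)+2D]$ below $x$. This function is nondecreasing and 1-Lipschitz, with values in $[0,4nD]$. It has slope one within distance $D$ of every $m_v(t)$. So (12) remains true when $\psi$ is applied to both half-lengths.

Start at time $t_2$ from a vertex with a move of size $\eta(t_2)$. By symmetry we may assume that it moves up. Walk backwards in time, choosing $w_\pm$ by independent fair signs $\zeta_1,\zeta_2,\dots$. After $\nu$ steps, let $u_\nu$ be the move of the current vertex, $\psi_\nu$ its transformed half-length, and $\varepsilon_\nu$ the last chosen number $\varepsilon_\pm$.

We have $u_0\ge(1-\varrho)\eta$ and $u_\nu\le\eta$. So (11) gives $\mathrm E(\eta-u_\nu)\le\varrho\eta$ and $\sum_\nu\mathrm E\varepsilon_\nu\le\varrho\eta$. From (12),

$$\psi_{\nu+1}\le\psi_\nu+\eta\zeta_{\nu+1}+e_{\nu+1},\qquad e_{\nu+1}=\eta-u_\nu+\varepsilon_{\nu+1}+2g_{t_2-\nu}\ge0.$$

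For a block of $N$ steps, put

$$Y=\psi_\nu+\eta(\zeta_{\nu+1}+\dots+\zeta_{\nu+N})-\psi_{\nu+N},$$

and let $e$ be the sum of its error terms. Then $Y\ge-e$, so $Y\ge|Y|-2e$.

The variable $\psi_{\nu+N}$ takes at most $n$ values. The sum of signs is independent of $\psi_\nu$, its values are two apart, and each has probability at most $N^{-1/2}$. Hence $\Pr(|Y|<\eta)\le nN^{-1/2}=1/2$. It follows that

$$\mathrm E\psi_\nu-\mathrm E\psi_{\nu+N}=\mathrm EY\ge\eta/2-2\mathrm Ee.$$

Summing over $Q=\lfloor(t_2-t_1)/N\rfloor$ blocks gives

$$4nD\ge Q\eta/2-2\big(QN\varrho\eta+\varrho\eta+2\Phi(p(t_0))\big).$$

Thus $Q\le11G/\eta$, which proves (10). □

**Theorem 6 (Polynomial bound)** *For attainable marginals and geometric midpoints, (5) and (6) hold with $K=Cn^9$. In particular, random weights give $\mathrm ET\le Cn^{14}\phi H^2R$.*

*Proof* We first show that a potential with imbalance at most $x>0$ has a $(3n+1)x$-lock. Choose $\nu\in\{0,\dots,n\}$ such that no $m_v$ lies in $(3\nu x,3(\nu+1)x]$. Let $E$ consist of the edges with gap at most $(3\nu+1)x$.

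A vertex incident with $E$ has $m_v\le(3\nu+2)x$, hence $m_v\le3\nu x$. So all edges with threshold $L_v$ or $U_v$ belong to $E$. Any other vertex has $m_v>3\nu x$, hence $m_v>3x$, and lies strictly inside its interval. Thus $E$ is a lock.

Lemma 5 applies to $p(0)$ with $\varepsilon=R$. Lemma 6 then gives $\eta(t)\le Cn^8HR/t$. So after $Cn^9HR/\delta$ steps the imbalance is at most $\delta/(8n)$.

Now suppose that the imbalance is at most $x\le\delta/(8n)$. Lemma 3 applies with $\varepsilon=(3n+1)x$. It bounds $\Phi$ by $k\ell\varepsilon$ and supplies the orientation required in Lemma 5. Hence Lemma 6 applies with $G\le Cn^5x$, and after $Cn^9$ further steps the imbalance is at most $x/2$.

After $\lceil\log_2(\delta/\tau)\rceil$ such halvings we have $(3n+1)x<\tau$, and Lemma 3 gives error zero. This proves (5). Then (6) follows as before, and integrating it bounds the expectation. □

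We have not tried to optimize the powers of $n$. Two questions remain open here: how many steps Theorem 1 requires for unattainable marginals, and whether it extends to other interior divisors.
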